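# A Hazard Rate Dichotomy for Assortment Optimization under the Multinomial Logit Model with Endogenous Consideration Sets

Claude

*Autonomous unpublished manuscript*

We study unconstrained assortment optimization under the model of Bai, Feldman, Topaloglu and Wagner, where a customer has multinomial logit utilities but buys only within her top $Y$ alternatives. The problem is known to be NP-hard when the consideration depth $Y$ is two, and the optimal assortments are known not to be nested in the depth. We ask which depth distributions cause these difficulties and show that a single condition decides both. If the hazard rate of $Y$ is nonincreasing, as it is for geometric distributions and their mixtures, then the choice probability of a product is its preference weight divided by a submodular function of the assortment. In this case, we can find an optimal assortment with polynomially many revenue evaluations, and a $(1-\epsilon)$-approximate one in time polynomial in the input size and $\log(1/\epsilon)$. Moreover, raising the hazard rates can only enlarge the optimal assortment, when ties favor larger assortments. For every other fixed depth distribution with rational probabilities, the problem is NP-hard, and raising the hazard rates along a one-parameter path can drive the optimal assortment through exponentially many sets. In particular, each fixed finite depth of two or more gives an NP-hard problem, whereas a geometric mixture of depths gives a tractable one.

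## 1. Introduction

A customer who does not find her favorite product may try her second or third favorite, but at some point she gives up. Bai et al. (2021, 2024) capture this behavior by attaching a random consideration depth to the multinomial logit model. The customer ranks all alternatives, offered or not, and never buys one whose rank exceeds her depth. Depth one gives the independent demand model and infinite depth gives the standard multinomial logit model.

Bai et al. (2021) find two difficulties between these edge cases. First, assortment optimization is NP-hard when all customers have depth two. Second, the principle that choosier customers call for larger assortments is valid when one of the two populations being compared is an edge case, but it fails between depths two and three.

Both negative results use customers who all have the same depth, whereas the model allows any depth distribution. We therefore ask the following question. *For which depth distributions is the assortment optimization problem tractable, and for which ones do choosier customers always call for larger assortments?* One might expect the answer to include little beyond the edge cases, because mixing customer types usually makes assortment optimization harder. Instead, both parts have the same answer, which is an infinite-dimensional class of distributions.

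**Main Contributions:** The hazard rate at depth $k$ is the probability that a customer gives up at her $k$-th unavailable product, given that she has not given up earlier. We call a depth distribution DHR if its hazard rate is nonincreasing. We show that this is the exact condition for both parts of our question (Theorem 2.1). All of our results concern the problem without constraints on the assortment.

*Submodularity of the Effective Weight.* The choice probability of product $i$ in assortment $S$ has the form $v_i/G(S)$, and we call $G(S)$ the effective weight. We show that $G$ is submodular under any DHR distribution (Theorem 3.2). The proof lets a sequence of customers search through one common stream of random product draws. The effective weight is proportional to the rate at which these customers depart. On every sample path, the set of departure times under the union of two assortments is the union of the two sets of departure times.

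*Algorithm and Matching Hardness.* Under a DHR distribution, at most $n$ submodular minimizations give an optimal assortment among $n$ products. Accounting for the work to compute the choice probabilities, we obtain a $(1-\epsilon)$-approximate solution in time polynomial in the input size and $\log(1/\epsilon)$, and an exact solution in pseudo-polynomial time (Theorem 4.2). In contrast, for a fixed distribution with rational probabilities, one increase in the hazard rate makes the problem NP-hard, however small the increase is and wherever it occurs (Theorem 5.3).

*Impact of Choosier Customers.* Starting from a DHR distribution, raise the hazard rates in any way. Every assortment that was optimal is included in one that is now optimal (Theorem 6.3). Starting from infinite depth recovers the inclusion theorem of Bai et al. (2021). The conclusion fails for every starting distribution that is not DHR (Theorem 6.4), and it fails whenever some hazard rate is lowered (Proposition 6.5).

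*Structure of the Optimal Assortment.* Revenue-ordered assortments can be suboptimal even under a geometric depth. We show that they are optimal under every DHR distribution if more expensive products have smaller preference weights (Theorem 7.1).

**Related Literature:** The closest work is Bai et al. (2021), which appeared as Bai et al. (2024) with the term rank cutoff in place of consideration depth. We cite theorem numbers from the former. For any depth distribution, they give a $(1-\epsilon)$-approximation using $(n/\epsilon)^{O(1/\epsilon^2)}$ revenue evaluations, and their recursion for one evaluation takes time exponential in the largest depth. They leave open whether a fully polynomial-time approximation scheme exists. Under a DHR distribution, our running time is better than such a scheme requires.

Several known tractable models are close to this one. Talluri and van Ryzin (2004) show that revenue-ordered assortments are optimal under the standard multinomial logit model. Cao et al. (2023) solve the problem under a mixture of that model with independent demand, which covers mixtures of the two edge cases. Akchen et al. (2026) study mixtures whose customer types differ only in their no-purchase weights, while general mixtures are NP-hard with two types (Rusmevichientong et al. 2014). The general attraction model of Gallego et al. (2015) and the Markov chain model of Blanchet et al. (2016) also let customers give up at unavailable products. In Section 2, we check that even a geometric depth takes us outside the Markov chain model.

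Udwani (2021) uses a weakening of submodularity of the revenue function to obtain constant-factor guarantees for constrained problems. Our submodular function is the denominator of the choice probabilities, which leads to a minimization problem. Gallego et al. (2020) impose an aging condition on the number of pages that a customer views to obtain approximation guarantees. Their condition is implied by an increasing hazard rate, so it points in the opposite direction from ours.

Our coupling builds on the idea of Brown (1980) that renewal processes with decreasing failure rates can be coupled so that their renewal times are nested. We credit the other standard tools where we use them.

**Organization:** Section 2 gives the model and states the dichotomy. Section 3 proves submodularity and Section 4 gives the algorithm. Section 5 proves hardness. Section 6 compares optimal assortments across depth distributions. Section 7 studies revenue-ordered assortments and Section 8 concludes.

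## 2. Choice Model and the Dichotomy

The set of products is $N=\{1,\ldots,n\}$. Product $i$ has preference weight $v_i>0$ and revenue $r_i\ge 0$. We refer to these data as an instance. The no-purchase option has index $0$ and preference weight $v_0=1$. We write $w_i=r_iv_i$, $V(S)=\sum_{i\in S}v_i$, $W(S)=\sum_{i\in S}w_i$ and $\nu=v_0+V(N)$.

The utilities are independent Gumbel random variables with locations $\log v_i$ and scale one. Equivalently, the customer discovers alternative $i$ at an exponential time $X_i$ with rate $v_i$, these times are independent, and she prefers the alternatives that she discovers earlier. Her depth $Y$ takes values in $\{1,2,\ldots\}\cup\{\infty\}$ and is independent of the discovery times. Under assortment $S$, she buys $i\in S$ if it is the first alternative in $S\cup\{0\}$ that she discovers and fewer than $Y$ products precede it.

We denote the tail probabilities and hazard rates by
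$$\Lambda_j=\mathbb P\{Y>j\},\qquad h_k=1-\Lambda_k/\Lambda_{k-1},$$
with $h_k=1$ when $\Lambda_{k-1}=0$. Thus, $\Lambda_j=\prod_{k\le j}(1-h_k)$. We say that $Y$ is **DHR** if $h_1\ge h_2\ge\cdots$. We say that $Y'$ is **choosier** than $Y$ if its hazard rates satisfy $h'_k\ge h_k$ for all $k$.

The DHR condition is equivalent to $\Lambda_j\Lambda_{j+2}\ge\Lambda_{j+1}^2$ for all $j$, which is preserved under mixtures. It therefore holds when each customer gives up with a constant probability at every unavailable product, even if this probability varies arbitrarily across customers. Only $h_1,\ldots,h_{n-1}$ affect the revenues, so in a given instance, our positive results need the condition only for these rates.

By Theorem 2.1 in Bai et al. (2021), the choice probability of $i\in S$ has the form $v_iF(S)$. Unrolling their recursion gives, for nonempty $S$,
$$F(S)=\frac1\nu\sum_{j\ge0}\Lambda_j\sum_{(i_1,\ldots,i_j)}\ \prod_{q=1}^j\frac{v_{i_q}}{\nu-v_{i_1}-\cdots-v_{i_q}},\tag{1}$$
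where the inner sum is over sequences of distinct products in $N\setminus S$. Let $K_U(t)=|\{i\in U:X_i\le t\}|$. Conditioning on the discovery time of the purchased product gives a second expression,
$$F(S)=\int_0^\infty e^{-(1+V(S))t}\,\mathbb E\{\Lambda_{K_{N\setminus S}(t)}\}\,dt=\int_0^\infty\sum_{T\subseteq N\setminus S}\Lambda_{|T|}\,e^{-\nu t}\prod_{i\in T}(e^{v_it}-1)\,dt.\tag{2}$$
We use (2) to define $F(\varnothing)$ as well.

The **effective weight** of $S$ is $G(S)=1/F(S)$. By (2), $G$ is nondecreasing and $1+V(S)\le G(S)\le\nu$. The assortment optimization problem is
$$\max_{S\subseteq N}R(S),\qquad\text{where } R(S)=W(S)\,F(S)=\frac{W(S)}{G(S)}.\tag{3}$$

**Theorem 2.1 (Hazard Rate Dichotomy)** *For a fixed depth distribution $Y$, the following statements are equivalent.*

*(a) $Y$ is DHR.*

*(b) In every instance, $G$ is submodular.*

*(c) In every instance, the union of two optimal assortments is optimal.*

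*(d) In every instance and for every $Y'$ choosier than $Y$, each optimal assortment under $Y$ is included in an optimal assortment under $Y'$.*

*If $\mathrm P\ne\mathrm{NP}$ and each $\Lambda_j$ is rational and computable in time polynomial in $j$, then these statements are also equivalent to the following one.*

*(e) For rational instances and $\epsilon\in(0,1)$, a $(1-\epsilon)$-approximate solution to problem (3) can be found in time polynomial in the input size and $\log(1/\epsilon)$.*

We assemble the proof at the end of Section 6.

Although a geometric depth is memoryless, it does not give a Markov chain choice model, because the customer never returns to a product. For example, take three products with $v_i=1$ and $\Lambda_j=2^{-j}$. A Markov chain model that matches (1) on the assortments of sizes two and three has arrival probabilities $1/4$ and, after removing self-loops, transition probabilities $1/6$ between products. It then gives a purchase probability of $7/20$ for a single offered product, whereas (1) gives $17/48$.

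## 3. Submodularity of the Effective Weight

We can realize the depth one step at a time by letting the customer give up with probability $h_k$ when she discovers her $k$-th unavailable product. She departs when she gives up or discovers an alternative in $S\cup\{0\}$. The integrand in (2) is the probability that she has not departed by time $t$. Therefore, $F(S)$ is her expected departure time.

We work with a slightly more general search process in this section, which we will need in Section 7. The no-purchase weight $v_0$ is any positive number. A customer who discovers the unavailable product $i$, having already discovered the set $H$ of products, gives up with probability $h(i,H)$. We continue to write $F(S)$ for her expected departure time and $G(S)=1/F(S)$. We call the rule $h$ **monotone** if $h(i,H)\ge h(i,H')$ whenever $H\subseteq H'\subseteq N\setminus\{i\}$. A DHR depth gives the monotone rule $h(i,H)=h_{|H|+1}$.

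Let $I_1,I_2,\ldots$ be independent draws from $N\cup\{0\}$ with $\mathbb P\{I_t=i\}=v_i/\nu$. Let $\xi_1,\xi_2,\ldots$ be uniform on $[0,1]$, independent of each other and of the draws. For integers $0\le s<t$, define
$$H(s,t)=\{I_{s+1},\ldots,I_{t-1}\}\cap N,\qquad E(s,t)=\big\{I_t\in N\setminus H(s,t)\ \text{ and }\ \xi_t\le h(I_t,H(s,t))\big\}.$$
A customer who starts after draw $s$ reads the subsequent draws and ignores the repeated ones. She departs at the first $t>s$ at which $I_t\in S\cup\{0\}$ or $E(s,t)$ occurs.

If we place the draws at the epochs of an independent Poisson process with rate $\nu$, then the first appearances of the alternatives are independent exponential times with rates $v_i$. Thus, this customer follows the search process above, and she reads $\nu F(S)$ draws in expectation.

We start the first customer after draw $0$ and start a new customer each time one departs. Let $D(S)\subseteq\{0,1,2,\ldots\}$ consist of $0$ and the draws at which departures occur. We use the same draws for all assortments.

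**Lemma 3.1 (Union of Departures)** *Under a monotone rule, on every sample path, we have $D(A\cup B)=D(A)\cup D(B)$ for all $A,B\subseteq N$.*

*Proof:* If $s\le s'<t$, then $H(s',t)\subseteq H(s,t)$. A product outside $H(s,t)$ is then also outside $H(s',t)$, and the probability of giving up at it is at least as large under the smaller history. Therefore,
$$E(s,t)\subseteq E(s',t)\qquad\text{for } s\le s'<t.\tag{4}$$
Let $\sigma_t(S)$ be the largest element of $D(S)$ that is smaller than $t$. By construction, for $t\ge1$,
$$t\in D(S)\iff I_t\in S\cup\{0\}\ \text{ or }\ E(\sigma_t(S),t)\text{ occurs}.\tag{5}$$
The sets $D(A\cup B)$ and $D(A)\cup D(B)$ both include $0$. Assume that they agree on $\{0,\ldots,t-1\}$, so that $\sigma_t(A\cup B)=\max\{\sigma_t(A),\sigma_t(B)\}$. By (4), the event $E(\sigma_t(A\cup B),t)$ occurs if and only if at least one of $E(\sigma_t(A),t)$ and $E(\sigma_t(B),t)$ occurs. By (5), the two sets agree at $t$ as well, which completes the induction. ■

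**Theorem 3.2 (Submodularity)** *Under a monotone rule, and in particular under any DHR depth distribution, $G$ is submodular.*

*Proof:* The gaps between consecutive elements of $D(S)$ are independent and identically distributed with mean $\nu F(S)$. Letting $D_\tau(S)=D(S)\cap\{1,\ldots,\tau\}$, the elementary renewal theorem gives
$$G(S)=\nu\,\lim_{\tau\to\infty}\frac{\mathbb E\,|D_\tau(S)|}{\tau}.\tag{6}$$
By Lemma 3.1, $D_\tau(A\cup B)=D_\tau(A)\cup D_\tau(B)$. In particular, $D_\tau$ is nondecreasing in the assortment, so $D_\tau(A\cap B)\subseteq D_\tau(A)\cap D_\tau(B)$. It follows that
$$|D_\tau(A\cup B)|+|D_\tau(A\cap B)|\le|D_\tau(A)|+|D_\tau(B)|.$$
Taking expectations and using (6), we get $G(A\cup B)+G(A\cap B)\le G(A)+G(B)$. ■

## 4. Efficient Algorithm under Nonincreasing Hazard Rates

By Theorem 3.2, under a DHR depth, problem (3) maximizes the ratio of a linear function to a submodular one. A submodular function on $n$ elements can be minimized with a number of evaluations and arithmetic operations polynomial in $n$. If its values are rational and computable in polynomial time, then the minimization takes polynomial time; see Grötschel et al. (1988) and Schrijver (2000).

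The next lemma is a standard combination of the iteration of Dinkelbach (1967) with the nesting argument of Topkis (1978). We include the proof for completeness.

**Lemma 4.1 (Maximizing the Ratio)** *If $g$ is positive and submodular on the subsets of a nonempty set $N_+$ and $w_i>0$ for all $i\in N_+$, then at most $|N_+|$ submodular minimizations give a maximizer of $W(S)/g(S)$ over $S\subseteq N_+$.*

*Proof:* Fix a maximizer $S^*$ and let $\mu^*=g(S^*)/W(S^*)$. We maintain a set $Q\supseteq S^*$, starting with $Q=N_+$. Let $\mu=g(Q)/W(Q)$ and let $A$ minimize the submodular function $f(S)=g(S)-\mu W(S)$ over $S\subseteq Q$. Since $f(Q)=0$, we have $f(A)\le0$.

If $f(A)=0$, then $f(S^*)\ge0$, so $\mu\le\mu^*$ and $Q$ is a maximizer. If $f(A)<0$, then $A$ is a nonempty proper subset of $Q$ and $\mu>\mu^*$. In this case,
$$0\le f(A\cup S^*)-f(A)\le f(S^*)-f(A\cap S^*)\le-(\mu-\mu^*)\,W(S^*\setminus A).$$
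The first inequality uses the choice of $A$ and the second uses submodularity. The third holds because $g-\mu^*W$ is nonnegative and vanishes at $S^*$. Thus, $S^*\subseteq A$, and we repeat with $Q=A$. Each repetition removes at least one product. ■

The sum in (1) has exponentially many terms, so we must also account for the work to evaluate $G$. In parts (b) and (c) below, the instance and $\Lambda_1,\ldots,\Lambda_n$ are rational and form the input.

**Theorem 4.2 (Efficient Algorithm)** *Assume that $Y$ is DHR.*

*(a) We can solve problem (3) exactly with a number of evaluations of $G$ and arithmetic operations polynomial in $n$.*

*(b) For any $\epsilon\in(0,1)$, we can find a $(1-\epsilon)$-approximate solution in time polynomial in the input size and $\log(1/\epsilon)$.*

*(c) If all preference weights are multiples of $1/M$ for an integer $M$, then we can solve problem (3) exactly in time polynomial in the input size and $M\nu$.*

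*Proof:* Since $G$ is nondecreasing, we can restrict attention to subsets of $N_+=\{i:r_i>0\}$. If this set is empty, then every assortment is optimal. Part (a) follows from Theorem 3.2 and Lemma 4.1. Part (c) follows in the same way, because Lemma A.1 in Appendix A computes $G$ exactly within the stated time.

For part (b), set $\delta=\epsilon/(n^2+2)$. Lemma A.1 gives a deterministic rational approximation $\widetilde G$ with $|\widetilde G(S)-G(S)|\le\delta$ for all $S$, computable in time polynomial in the input size and $\log(1/\delta)$. This approximation need not be submodular. We repair it with a concave function of the cardinality, in the spirit of Chierichetti et al. (2022), by setting
$$\widehat G(S)=\widetilde G(S)+2\delta\,|S|\,(n-|S|).$$
For distinct $i,j\notin S$, consider $\widehat G(S\cup\{i\})+\widehat G(S\cup\{j\})-\widehat G(S)-\widehat G(S\cup\{i,j\})$. The contribution of $G$ is nonnegative, the approximation errors contribute at least $-4\delta$, and the correction contributes exactly $4\delta$. Therefore, $\widehat G$ is submodular.

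Also, $|\widehat G-G|\le\delta(1+n^2/2)=\epsilon/2$. Since $G\ge1$, we get $(1-\epsilon/2)\,G\le\widehat G\le(1+\epsilon/2)\,G$. Applying Lemma 4.1 to $\widehat G$ gives an assortment that earns at least a fraction $\frac{1-\epsilon/2}{1+\epsilon/2}\ge1-\epsilon$ of the optimal revenue. ■

## 5. Hardness under All Other Depth Distributions

We construct instances that isolate two consecutive hazard rates. Fix an integer $d\ge0$, a number $\eta\in(0,1/4]$ and positive numbers $a_1,\ldots,a_\ell$ that sum to one. Let $p_i=\eta a_i$. There are three kinds of products.

- There are $d$ **blockers**, each with preference weight $\eta^{-3}$ and revenue zero.
- There are $\ell$ **items**, where item $i$ has preference weight $2p_i$.
- There is one **anchor**, with preference weight $1-2\eta$.

For a set $U$ of items, let $S_U$ consist of the anchor and the items outside $U$. We write $a(U)=\sum_{i\in U}a_i$, $x=\eta\,a(U)$ and $P=\sum_{i\in U}p_i^2$. Note that $x\le\eta$ and $P\le\eta^2$.

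**Lemma 5.1 (Second-Order Expansion)** *For any depth distribution with $\Lambda_d>0$, let $\alpha=\Lambda_{d+1}/\Lambda_d$ and $\beta=\Lambda_{d+2}/\Lambda_d$. Then,*
$$\frac{2F(S_U)}{\Lambda_d}=1+\alpha x+\beta x^2+(\alpha-\beta)P+O(\eta^3),$$
*where the implied constant depends only on $d$ and a positive lower bound on $\Lambda_d$.*

*Proof:* The alternatives other than the blockers have total preference weight two. By a union bound, the blockers take the top $d$ ranks with probability at least $1-2d\eta^3$. By memorylessness, conditional on this event, the other alternatives are ranked as they would be without the blockers, and the customer has $Y-d$ ranks left.

The choice probability of the anchor is $(1-2\eta)F(S_U)$, where $1-2\eta\ge1/2$. Thus, with an error of $O(\eta^3)$, we can compute $F(S_U)$ by deleting the blockers and using (1) with $\nu=2$ and $\Lambda_{d+j}$ in place of $\Lambda_j$. After we multiply by $2/\Lambda_d$, the term with index $j$ is at most $(\eta/(1-\eta))^j$. The terms with $j\ge3$ therefore sum to $O(\eta^3)$. The remaining terms are
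$$1+\alpha\sum_{i\in U}\frac{p_i}{1-p_i}+\beta\sum_{i,q\in U,\ i\ne q}\frac{p_i\,p_q}{(1-p_i)(1-p_i-p_q)}=1+\alpha(x+P)+\beta(x^2-P)+O(\eta^3).\quad■$$

Now assume that $Y$ is not DHR and choose $d$ with $h_{d+1}<h_{d+2}$. Since $h_{d+1}<1$, we have $\Lambda_{d+1}>0$. Furthermore,
$$\kappa=\alpha^2-\beta=(1-h_{d+1})(h_{d+2}-h_{d+1})>0.$$
Given a target $y\in[0,1]$, we choose the revenue of item $i$ so that
$$w_i=\alpha p_i+(\alpha-\beta)p_i^2-2\kappa\eta y\,p_i.\tag{7}$$
Since $\kappa\le\alpha\le1$ and $\beta\le\alpha$, we have $0<w_i\le2p_i$. We choose the revenue of the anchor so that $W(N)=1$, which makes this revenue positive.

For use in Section 6, we also perturb the depth. For $\theta\in(0,1]$, let $Y_\theta$ have tail probabilities $\theta^j\Lambda_j$. Its hazard rates are $1-\theta(1-h_k)$. Thus, $Y_1$ has the same distribution as $Y$, and the customers become choosier as $\theta$ decreases.

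**Lemma 5.2 (Hitting a Target)** *There are constants $C,\eta_0>0$, depending only on $Y$, with the following property. Let $\eta\le\eta_0$, $y,z\in[0,1]$ and $\theta=1-2\kappa\eta z/\alpha$. Under $Y_\theta$, every set $U$ of items satisfies*
$$\left|\frac{2R(S_U)}{\theta^d\Lambda_d}-1-\kappa\eta^2\Big[(y-z)^2-\big(a(U)-(y-z)\big)^2\Big]\right|\le C\eta^3.\tag{8}$$
*Every assortment that is not of the form $S_U$ earns less than half of the optimal revenue.*

*Proof:* We have $\theta\ge1/2$. Under $Y_\theta$, the parameters $(\Lambda_d,\alpha,\beta)$ become $(\theta^d\Lambda_d,\theta\alpha,\theta^2\beta)$. Since $\theta\alpha=\alpha-2\kappa\eta z$ and $\theta=1-O(\eta)$, Lemma 5.1 and (7) give
$$\frac{2F(S_U)}{\theta^d\Lambda_d}=1+(\alpha-2\kappa\eta z)\,x+\beta x^2+(\alpha-\beta)P+O(\eta^3),$$
$$W(S_U)=1-(\alpha-2\kappa\eta y)\,x-(\alpha-\beta)P.$$
When we multiply these expressions, the terms $\pm(\alpha-\beta)P$ cancel. The product is $1+2\kappa\eta(y-z)x-\kappa x^2+O(\eta^3)$, and substituting $x=\eta\,a(U)$ gives (8).

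For the last statement, recall that $F(S)\le1/(1+V(S))$. An assortment without the anchor earns at most $2\eta$, and one with a blocker earns at most $\eta^3$. By (8), the revenue of $S_\varnothing$ stays bounded away from zero as $\eta\to0$. ■

By (8), an optimal assortment omits a set of items whose total size is close to $y-z$. We use this fact to encode the partition problem, which is NP-complete (Garey and Johnson 1979) and which Bai et al. (2021) also use for depth two.

**Theorem 5.3 (Computational Complexity)** *Fix a depth distribution that has rational probabilities and is not DHR. Then, problem (3) is NP-hard. Unless $\mathrm P=\mathrm{NP}$, no algorithm finds a $(1-\epsilon)$-approximate solution in time polynomial in the input size and $\log(1/\epsilon)$.*

*Proof:* Given positive integers $c_1,\ldots,c_\ell$ with sum $A$, the partition problem asks whether some subset of them sums to $A/2$. Set $a_i=c_i/A$, $y=1/2$, $z=0$ and $\eta=\eta_1/A^2$. Here, $\eta_1\le\min\{\eta_0,\kappa/(16C)\}$ is a positive rational constant depending only on $Y$. Since $\alpha$ and $\beta$ are fixed rational numbers, we can write down the instance in polynomial time.

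Assume that $a(U^*)=1/2$ for some $U^*$. Any $U$ with $a(U)\ne1/2$ satisfies $|a(U)-1/2|\ge1/(2A)$. For such $U$, (8) gives
$$\frac{2}{\Lambda_d}\big(R(S_{U^*})-R(S_U)\big)\ \ge\ \frac{\kappa\eta^2}{4A^2}-2C\eta^3\ \ge\ \frac{\kappa\eta^2}{8A^2}.$$
Also by (8), $2R(S_{U^*})/\Lambda_d\le2$. Thus, with $\epsilon=\kappa\eta^2/(32A^2)$, every $(1-\epsilon)$-approximate solution has the form $S_U$ with $a(U)=1/2$.

We can therefore answer the partition problem by checking whether the items omitted from an optimal or $(1-\epsilon)$-approximate solution satisfy $a(U)=1/2$. The result follows because $\log(1/\epsilon)=O(1+\log A)$. ■

The only DHR distribution with bounded support is $Y=1$. So, Theorem 5.3 covers every other rational distribution with bounded support, including each fixed finite depth of two or more.

## 6. Impact of Choosier Customers

We compare optimal assortments in two steps, following the single-crossing approach of Milgrom and Shannon (1994). First, adding an optimal assortment to any other assortment does not reduce the revenue. Second, an enlargement that does not reduce the revenue keeps this property when the customers become choosier.

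**Lemma 6.1 (Adding an Optimal Assortment)** *If $G$ is submodular and $S^*$ is optimal, then $R(A\cup S^*)\ge R(A)$ for all $A\subseteq N$.*

*Proof:* Let $\rho=R(S^*)$. We have $W(S^*)=\rho\,G(S^*)$ and $W(A\cap S^*)\le\rho\,G(A\cap S^*)$. Therefore,
$$W(S^*\setminus A)\ge\rho\,[G(S^*)-G(A\cap S^*)]\ge\rho\,[G(A\cup S^*)-G(A)]\ge R(A)\,[G(A\cup S^*)-G(A)].$$
The second inequality uses submodularity, and the third uses $\rho\ge R(A)$ and the monotonicity of $G$. Adding $W(A)=R(A)\,G(A)$ gives $W(A\cup S^*)\ge R(A)\,G(A\cup S^*)$. ■

For the second step, we use the inequality of Fortuin et al. (1971) in the form given by Karlin and Rinott (1980). Consider a positive probability density with respect to a product measure on a product of subsets of the real line. If its logarithm is supermodular, then any two bounded, coordinatewise nonincreasing functions have nonnegative covariance. Below, primes denote quantities under $Y'$.

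**Lemma 6.2 (Single Crossing)** *If $Y$ is DHR and $Y'$ is choosier than $Y$, then $F'(B)/F(B)\ge F'(A)/F(A)$ for all $A\subseteq B\subseteq N$.*

*Proof:* If $h_1=1$, then both depths equal one and the result is immediate. Otherwise, $\Lambda_j>0$ for all $j$ and $\log\Lambda_j$ is convex in $j$. By (2),
$$\pi(t,T)=\frac{1}{F(A)}\,\Lambda_{|T|}\,e^{-\nu t}\prod_{i\in T}(e^{v_it}-1)$$
is a probability density over $t>0$ and $T\subseteq N\setminus A$, where we identify $T$ with its indicator vector.

The function $\log\Lambda_{|T|}$ is supermodular by convexity. Each function $\mathbf 1(i\in T)\log(e^{v_it}-1)$ is supermodular because its second factor increases in $t$. Thus, $\log\pi$ is supermodular. The two functions
$$f(T)=\mathbf 1(T\cap B=\varnothing),\qquad g(T)=\frac{\Lambda'_{|T|}}{\Lambda_{|T|}}=\prod_{k\le|T|}\frac{1-h'_k}{1-h_k}$$
are nonincreasing. By (2), the expectations of $f$, $g$ and $fg$ under $\pi$ are, respectively, $F(B)/F(A)$, $F'(A)/F(A)$ and $F'(B)/F(A)$. Rearranging $\mathbb E\{fg\}\ge\mathbb E\{f\}\,\mathbb E\{g\}$ gives the result. ■

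**Theorem 6.3 (Larger Assortments for Choosier Customers)** *Let $Y$ be DHR and let $Y'$ be any depth distribution choosier than $Y$. If $S^*$ is optimal under $Y$ and $S'$ is optimal under $Y'$, then $S^*\cup S'$ is optimal under $Y'$. In particular, every optimal assortment of largest cardinality under $Y'$ includes $S^*$.*

*Proof:* Let $B=S^*\cup S'$. By Theorem 3.2 and Lemmas 6.1 and 6.2,
$$R'(B)=R(B)\,\frac{F'(B)}{F(B)}\ \ge\ R(S')\,\frac{F'(S')}{F(S')}=R'(S').\quad■$$

Infinite depth has all hazard rates equal to zero, so it is DHR and every distribution is choosier than it. This special case is Theorem 4.3 in Bai et al. (2021).

If $Y$ is DHR, then so is each $Y_\theta$, and the largest optimal assortments form a nested chain as $\theta$ decreases. In particular, the nesting that fails for deterministic depths holds for geometric depths. The next theorem shows how badly nesting fails when $Y$ is not DHR.

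**Theorem 6.4 (Failure of Nesting)** *Assume that $h_{d+1}<h_{d+2}$ for some $d\ge0$ and let $\ell\ge3$.*

*(a) There is an instance with $\ell+d+1$ products in which each of $2^\ell$ different assortments is uniquely optimal under $Y_\theta$ for some $\theta\in(0,1]$.*

*(b) There is an instance in which the unique optimal assortment has $\ell$ products under $Y$, but only two products under some choosier $Y_\theta$.*

*(c) There is an instance with two optimal assortments under $Y$ whose union is not optimal.*

*Proof:* We use the instances of Lemma 5.2. For (a) and (b), set $a_i=2^{i-1}/(2^\ell-1)$, so that all values $a(U)$ are distinct. For small enough $\eta$, (8) shows that $S_U$ is uniquely optimal whenever $a(U)=y-z$. The instance depends on $y$ but not on $z$, which only determines $\theta$.

For (a), take $y=1$. Each $S_U$ is then uniquely optimal at $z=1-a(U)$.

For (b), take $y=a_\ell$. At $z=0$, the optimal assortment omits only item $\ell$ and the blockers. At $z=1/(2^\ell-1)$, we have $y-z=a_1+\cdots+a_{\ell-1}$, so it consists of the anchor and item $\ell$.

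For (c), use two items with $a_1=a_2=1/2$, and take $y=1/2$, $z=0$ and $\eta$ small. By (8) and symmetry, the optimal assortments are exactly $S_{\{1\}}$ and $S_{\{2\}}$. ■

We also cannot weaken the meaning of choosier in Theorem 6.3, for example to first-order stochastic dominance.

**Proposition 6.5 (Necessity of Ordered Hazard Rates)** *If $Y'$ is not choosier than $Y$, then there is an instance in which the unique optimal assortment under $Y'$ is a proper subset of the unique optimal assortment under $Y$.*

*Proof:* Let $d$ be the smallest index with $h'_{d+1}<h_{d+1}$. Since $h'_{d+1}<1$, we have $\Lambda'_d>0$, and the choice of $d$ gives $\Lambda_d\ge\Lambda'_d$. Choose $\gamma$ with $1-h_{d+1}<\gamma<1-h'_{d+1}$.

Use $d$ blockers, the anchor and one item, with $w_1=\gamma\eta$ and $W(N)=1$. As in Lemma 5.2, for small $\eta$, only $S_\varnothing$ and $S_{\{1\}}$ can be optimal under either distribution. By Lemma 5.1, omitting the item multiplies the revenue under $Y$ by $1+(1-h_{d+1}-\gamma)\eta+O(\eta^2)$, which is smaller than one for small $\eta$. The corresponding factor under $Y'$ is larger than one. ■

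*Proof of Theorem 2.1:* Statement (a) implies (b) by Theorem 3.2, and (b) implies (c) by Lemma 6.1. Statement (a) implies (d) by Theorem 6.3 and (e) by Theorem 4.2. If (a) fails, then (c) and (d) fail by Theorem 6.4, and (e) fails by Theorem 5.3. ■

## 7. Structure of the Optimal Assortment

A DHR depth does not make revenue-ordered assortments optimal. Consider the geometric depth with $\Lambda_j=2^{-j}$ and three products with $(r_1,r_2,r_3)=(100,33,32)$ and $(v_1,v_2,v_3)=(3,10,1)$. Table 1 gives the values computed from (1). The unique optimal assortment is $\{1,3\}$.

| $S$ | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{2,3\}$ | $\{1,2,3\}$ |
|---|---|---|---|---|---|---|---|
| $G(S)$ | 6.802 | 12.807 | 4.706 | 14.483 | 7.500 | 13.333 | 15.000 |
| $R(S)$ | 44.107 | 25.768 | 6.800 | 43.500 | 44.267 | 27.150 | 44.133 |

**Table 1** Effective weights and expected revenues under a geometric depth.

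The skipped product has a larger preference weight than the cheaper product that is offered. The next theorem shows that, under a DHR depth, the largest optimal assortment can depart from the revenue order only in this way.

**Theorem 7.1 (Dominance among Products)** *Let $Y$ be DHR and let $S$ be optimal. If $j\in S$, $i\notin S$, $r_i\ge r_j$ and $v_i\le v_j$, then $S\cup\{i\}$ is optimal. In particular, if $r_1\ge\cdots\ge r_n$ and $v_1\le\cdots\le v_n$, then some assortment of the form $\{1,\ldots,k\}$ is optimal.*

*Proof:* If $\Lambda_1=0$, then $G$ is constant and the result is immediate, so assume that $\Lambda_1>0$. Let $B=S\cup\{i\}$, $U=N\setminus B$ and $s=1+V(B)$. For $u>0$, define
$$L(u)=\int_0^\infty e^{-ut}\,\mathbb E\{\Lambda_{1+K_U(t)}\}\,dt.$$
This function is positive, strictly decreasing and convex.

We first show that $J=1/L$ is concave. Such concavity is classical for Laplace transforms of log-convex functions (Hawkes 1977), and here it follows from Theorem 3.2. Consider the search process with no-purchase weight $u$, the products in $U$, and two extra products of weight $\delta$. The customer never gives up at an extra product, and she gives up at a product in $U$ with probability $h_{|H\cap U|+2}$. This rule is monotone. If we offer exactly $q\in\{0,1,2\}$ extra products and nothing else, then the expected departure time is $L(u+q\delta)/\Lambda_1$. Submodularity gives $2J(u+\delta)\ge J(u)+J(u+2\delta)$ for all $u,\delta>0$. Since $J$ is continuous, it is concave.

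Next, let $b(v)=(L(s-v)-L(s))/v$ for $0<v<s$. By (2), we have $F(B)\ge L(s)$ and $F(B\setminus\{q\})=F(B)+v_q\,b(v_q)$ for each $q\in B$. Therefore,
$$\frac{G(B)-G(B\setminus\{q\})}{v_q}=\frac{1}{F(B)\,\Psi(v_q)},\qquad\text{where }\ \Psi(v)=\frac{F(B)}{b(v)}+v.$$
We can rewrite the last function as
$$\Psi(v)=\frac{F(B)-L(s)}{b(v)}+\frac{v\,J(s)}{J(s)-J(s-v)}.$$
The first term is nonincreasing in $v$ because $L$ is convex, and the second is nonincreasing because $J$ is concave. Using $v_i\le v_j$ and then submodularity, we get
$$\frac{G(B)-G(S)}{v_i}\ \le\ \frac{G(B)-G(B\setminus\{j\})}{v_j}\ \le\ \frac{G(S)-G(S\setminus\{j\})}{v_j}.\tag{9}$$

Let $\rho=R(S)$. Since $R(S\setminus\{j\})\le\rho$, we have $r_jv_j\ge\rho\,[G(S)-G(S\setminus\{j\})]$. By (9) and $r_i\ge r_j$, it follows that $r_iv_i\ge\rho\,[G(B)-G(S)]$. Adding $W(S)=\rho\,G(S)$ gives $R(B)\ge\rho$. The last statement follows by applying this result to an optimal assortment of largest cardinality. ■

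## 8. Conclusions

The hazard rate of the consideration depth determines both the complexity of the unconstrained problem and the validity of the principle that choosier customers call for larger assortments. Two limits of our results are worth stating. First, for arbitrary preference weights written in binary, our algorithm for DHR distributions reaches any given number of digits of the optimal revenue in polynomial time, but we do not show that it finds an exact optimum in polynomial time. The obstacle is the exact evaluation of the choice probabilities. Second, our hardness proof uses exponentially small revenue gaps, so it does not rule out a fully polynomial-time approximation scheme for the other distributions. A natural next question is whether the logarithmic dependence on $1/\epsilon$ under DHR distributions survives a cardinality constraint.

## References

Akchen, Y.-C., K. Çakıroğlu, F. Caro, J. Feldman. 2026. Do you have my size in stock? Assortment and inventory optimization under the consider-fit-then-choose choice model. arXiv:2608.15172.

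Bai, Y., J. Feldman, H. Topaloglu, L. Wagner. 2021. Assortment optimization under the multinomial logit model in the presence of endogenous consideration sets. Manuscript, January 27, 2021.

Bai, Y., J. Feldman, H. Topaloglu, L. Wagner. 2024. Assortment optimization under the multinomial logit model with utility-based rank cutoffs. *Operations Research* **72**(4) 1453–1474.

Beylkin, G., L. Monzón. 2010. Approximation by exponential sums revisited. *Applied and Computational Harmonic Analysis* **28**(2) 131–149.

Blanchet, J., G. Gallego, V. Goyal. 2016. A Markov chain approximation to choice modeling. *Operations Research* **64**(4) 886–905.

Brown, M. 1980. Bounds, inequalities, and monotonicity properties for some specialized renewal processes. *Annals of Probability* **8**(2) 227–240.

Cao, Y., P. Rusmevichientong, H. Topaloglu. 2023. Revenue management under a mixture of independent demand and multinomial logit models. *Operations Research* **71**(2) 603–625.

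Chierichetti, F., A. Dasgupta, R. Kumar. 2022. On additive approximate submodularity. *Theoretical Computer Science* **922** 346–360.

Dinkelbach, W. 1967. On nonlinear fractional programming. *Management Science* **13**(7) 492–498.

Fortuin, C. M., P. W. Kasteleyn, J. Ginibre. 1971. Correlation inequalities on some partially ordered sets. *Communications in Mathematical Physics* **22** 89–103.

Gallego, G., A. Li, V.-A. Truong, X. Wang. 2020. Approximation algorithms for product framing and pricing. *Operations Research* **68**(1) 134–160.

Gallego, G., R. Ratliff, S. Shebalov. 2015. A general attraction model and sales-based linear program for network revenue management under customer choice. *Operations Research* **63**(1) 212–232.

Garey, M. R., D. S. Johnson. 1979. *Computers and Intractability*. W. H. Freeman, New York, NY.

Grötschel, M., L. Lovász, A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.

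Hawkes, J. 1977. Intersections of Markov random sets. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* **37** 243–251.

Karlin, S., Y. Rinott. 1980. Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. *Journal of Multivariate Analysis* **10**(4) 467–498.

Milgrom, P., C. Shannon. 1994. Monotone comparative statics. *Econometrica* **62**(1) 157–180.

Rusmevichientong, P., D. Shmoys, C. Tong, H. Topaloglu. 2014. Assortment optimization under the multinomial logit model with random choice parameters. *Production and Operations Management* **23**(11) 2023–2039.

Schrijver, A. 2000. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, Series B* **80**(2) 346–355.

Talluri, K., G. van Ryzin. 2004. Revenue management under a general discrete choice model of consumer behavior. *Management Science* **50**(1) 15–33.

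Topkis, D. M. 1978. Minimizing a submodular function on a lattice. *Operations Research* **26**(2) 305–321.

Udwani, R. 2021. Submodular order functions and assortment optimization. arXiv:2107.02743.

## Appendix A: Computing the Effective Weight

The next lemma does not need the DHR condition. Its first part uses a standard approximation of $1/x$ by a sum of exponentials; see Beylkin and Monzón (2010).

**Lemma A.1** *Assume that the instance and $\Lambda_1,\ldots,\Lambda_n$ are rational. For any $S\subseteq N$ and $\delta\in(0,1)$, we can deterministically compute $G(S)$ within additive error $\delta$ in time polynomial in the input size and $\log(1/\delta)$. If all preference weights are multiples of $1/M$ for an integer $M$, then we can compute $G(S)$ exactly in time polynomial in the input size and $M\nu$.*

*Proof:* Let $\psi(t)$ be the integrand in (2). The random variable $K_{N\setminus S}(t)$ is a sum of independent Bernoulli random variables. Thus, given the numbers $e^{-v_it}$ for $i\in N\cup\{0\}$, we can compute $\psi(t)$ by convolution in $O(n^2)$ additions and multiplications.

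For the exact statement, we carry out this convolution with polynomials in $e^{-t/M}$. It gives $\psi(t)=\sum_{k=1}^{M\nu}c_k\,e^{-kt/M}$ with rational coefficients of polynomial length, so $F(S)=\sum_k c_kM/k$.

For the approximate statement, fix an integer $q\ge1$ and let $t_k=e^{k/q}$. The function $u\mapsto\exp(u-e^u)$ is a Schwartz function with Fourier transform $\omega\mapsto\Gamma(1-\mathrm i\omega)$. By Poisson summation, for $x\ge1$,
$$\frac1q\sum_{k\in\mathbb Z}t_k\,e^{-xt_k}=\frac1x\sum_{m\in\mathbb Z}\Gamma(1-2\pi\mathrm i\,mq)\;x^{2\pi\mathrm i\,mq}.$$
Since $|\Gamma(1-\mathrm i\omega)|^2=\pi\omega/\sinh(\pi\omega)$, the terms with $m\ne0$ contribute $O(e^{-q})$. Since $t_ke^{-xt_k}\le2e^{-|k|/q}$, the terms with $|k|>q^2$ on the left side also contribute $O(e^{-q})$. Therefore, uniformly over $x\ge1$,
$$\frac1x=\frac1q\sum_{|k|\le q^2}t_k\,e^{-xt_k}+O(e^{-q}).$$

Expanding the products in (2) expresses $\psi(t)$ as a sum of at most $3^n$ terms $c\,e^{-xt}$ with $|c|\le1$ and $x\ge1$. Each such term integrates to $c/x$. By linearity,
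$$F(S)=\frac1q\sum_{|k|\le q^2}t_k\,\psi(t_k)+O(3^ne^{-q}).$$
Because $F(S)\ge1/\nu$, an error of at most $\delta/(2\nu^2)$ in $F(S)$ gives an error of at most $\delta$ in $G(S)$. So, it suffices to take $q=O(n+\log(\nu/\delta))$.

Lastly, $\psi(t)$ is a multilinear function of the numbers $e^{-v_it}$ that maps the unit cube into $[0,1]$. It is therefore Lipschitz with constant one in each of them. Since $t_k\le e^q$, it suffices to compute $t_k$ and $e^{-v_it_k}$ to polynomially many bits and to carry out the convolutions in rational arithmetic. ■
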